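# Metric-Free Personalized Federated Learning via Relative Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Federated Learning (pFL) trains a model for a client with too little data, using other clients whose relevance is unknown. Efficient methods with statistical guarantees rely on a metric: they assume a large margin, well-conditioned features, bounded gradient noise, or separated clusters. We show that none of these is needed. Suppose the clients' distributions span a linear space of dimension $r$. This holds with $r$ hidden clusters, and with $r=C^2$ when each client reweights and renames $C$ classes in its own way. For every nonnegative convex loss on $\mathbb R^d$, we compute a model whose risk, after trimming an $\varepsilon$ fraction of the client's distribution, is within a factor $1+\varepsilon$ of optimal. The client uses $\tilde{\mathcal O}(r^4/\varepsilon^4)$ samples, whatever the dimension and the loss. Every other client contributes two samples. The running time and the number of clients are polynomial in $d$, $r$, $1/\varepsilon$ and the number of bits of precision. In particular, multiclass linear classifiers can be learned under unknown clusters or unknown label permutations in polynomial time, for arbitrary feature distributions, from dimension-free local datasets.

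## 1 Introduction

Federated Learning (FL) is most useful to clients that cannot train a model alone. Such clients are also the least able to judge which collaborators resemble them. A common remedy is to keep all models close in some norm. Dadras et al. (2025) observe that this fails in simple cases: two clients that use opposite names for the same two classes hold equally useful data, yet need opposite models. They propose to build pFL on low rank instead of distance, and prove that a factorized gradient method reaches a stationary point. The question behind their proposal remains open. *Is low rank, with no metric assumption, enough for a client with few samples to learn efficiently?*

We formulate this question as follows. A *target* client holds $m$ independent samples from a distribution $\mathcal D$ and wants to minimize

$$f^\natural(\boldsymbol\theta):=\mathbb E_{\boldsymbol\xi\sim\mathcal D}\,\ell(\boldsymbol\theta,\boldsymbol\xi),\qquad \boldsymbol\theta\in\mathbb R^d. \tag{1}$$

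There are also $n$ *helpers*. Their distributions $\mathcal D_1,\dots,\mathcal D_n$ are drawn independently from an unknown population, and helper $i$ holds two independent samples from $\mathcal D_i$. We impose the rank condition on the distributions: they lie in an unknown $r$-dimensional space of signed measures. The first two examples below extend or restate those of Dadras et al. (2025).

**Example 1** (Label conventions)**.** *There are $C$ classes, with arbitrary feature distributions $P_1,\dots,P_C$. Each client has its own class proportions and its own permutation of the class names. There are $C!$ conventions, but every client distribution is a combination of the measures "features from $P_c$, label $l$". Hence $r\le C^2$.*

**Example 2** (Clustered FL)**.** *Every client has one of $r$ arbitrary distributions, and memberships are hidden. Different clusters may be arbitrarily close.*

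**Example 3** (Mixed sources)**.** *Every client mixes $r$ unknown sources in its own proportions (Marfoq et al., 2021).*

The difficulty already appears for linearly separable data. With $m$ samples, the target can locate itself in the $r$-dimensional space to accuracy about $m^{-1/2}$. Without a large margin, however, an event of probability $1/d$ can dominate the gradient, and a client with $m\ll d$ cannot measure such events. Trying all positions at the required resolution takes time $d^{\Theta(r)}$. Pooling the clients that look alike introduces a small fraction of arbitrary errors, and learning linear classifiers under such errors is believed to be intractable (Daniely, 2016).

Our contributions are the following:

- In Section 3, we introduce *relative answers*. These are gradient estimates whose error in every direction is small compared with the size of the sample gradients in that direction. The notion involves no norm.
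- In Section 4, we show that any number of relative answers can be computed from $\tilde{\mathcal O}(r^4/\varepsilon^4)$ target samples, in time polynomial in both $d$ and $r$. This gives a global guarantee for every nonnegative convex loss. It also gives proper learners for multiclass linear classifiers and for halfspaces with Massart noise.
- In Section 5, we show that two samples per helper, $\Omega(r)$ target samples and trimming are necessary. We also show that the result does not extend to all problems learnable by statistical queries.

## 2 Related Work

Clustered FL was studied by Sattler et al. (2021), who also consider permuted labels, and by Ghosh et al. (2020). The guarantees of the latter require strong convexity, separated clusters and a good initialization. Charikar et al. (2017) treat general convex losses when only a fraction of the data is relevant, with an error that scales with the gradient noise and the diameter of the domain.

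Another line learns a shared low-dimensional representation (Collins et al., 2021; Thekumparampil et al., 2021; Niu et al., 2024). These efficient algorithms assume well-conditioned, light-tailed features. Aliakbarpour et al. (2024) give distribution-free sample bounds for linear classifiers, but no efficient algorithm. Bairaktari et al. (2022) give an efficient distribution-free algorithm for classifiers that share a few coordinates, with a local sample size polynomial in the inverse margin.

The works closest to ours are Kong et al. (2020) and Jain et al. (2023); see also Diakonikolas et al. (2025). They learn clustered linear regression from many very small datasets and a few larger ones. Jain et al. (2023) use pairs of samples to find a subspace containing the gradient, and larger datasets to locate the gradient in it. They need no separation, but assume hypercontractive features with a bounded condition number. In that setting their sample bounds are much better than ours. The difference is that we allow every nonnegative convex loss and assume nothing about tails or conditioning. To our knowledge, no earlier polynomial-time algorithm learns linear classifiers in Example 1 or Example 2 with a local sample size independent of both the dimension and the margin.

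Our proof uses several known tools:

- We take the use of sample pairs from Kong et al. (2020).
- The confidence ellipsoid and its determinant bound are standard in linear bandits (Abbasi-Yadkori et al., 2011).
- Removing regions one at a time after a Forster transform follows Diakonikolas et al. (2021).
- Our reweighted least squares iteration is related to that of Christiano et al. (2011).
- Equation (4) below is the Gramian equation of bilinear control (Benner & Damm, 2011).
- The cut for Massart noise adapts that of Chen et al. (2020).

The new step is to certify relative accuracy under a distribution that is only coarsely known (Lemma 8).

## 3 Algorithm

We write $\mathcal D[\psi]:=\mathbb E_{\boldsymbol\xi\sim\mathcal D}\,\psi(\boldsymbol\xi)$. A *query* consists of a map $\boldsymbol\Phi(\boldsymbol\xi)\in\mathbb R^q$ and a multiplier $\sigma(\boldsymbol\xi)\in[-1,1]$. The map need not be bounded or integrable.

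**Definition 1.** *A vector $\hat{\boldsymbol\mu}$ is an $\varepsilon$-relative answer to $(\boldsymbol\Phi,\sigma)$ if there is a weight $g(\boldsymbol\xi)\in[0,1]$, depending on $\boldsymbol\xi$ only through $\boldsymbol\Phi(\boldsymbol\xi)$, such that $g\boldsymbol\Phi$ is bounded, $\mathcal D[g]\ge1-\varepsilon$, and*

$$\big|\mathbf w^\top\big(\hat{\boldsymbol\mu}-\mathcal D[g\sigma\boldsymbol\Phi]\big)\big|\le\varepsilon\,\mathcal D\big[g\,|\mathbf w^\top\boldsymbol\Phi|\big]\qquad\text{for all }\mathbf w\in\mathbb R^q. \tag{2}$$

Take $\sigma=1$. If $\mathbf w^\top\boldsymbol\Phi\ge0$ for all samples, then (2) gives $\mathbf w^\top\hat{\boldsymbol\mu}\ge0$, however small the margin. Relative answers therefore provide valid cutting planes.

**Algorithm 1** Personalization with relative answers

1. Start with the ball of radius $2R$ around the origin as the current ellipsoid.
2. For $t=0,1,\dots,\lceil 2d(d+1)\log(2R^2)\rceil$:
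   - Let $\boldsymbol\theta^t$ be the center of the current ellipsoid.
   - Obtain an $(\varepsilon/5)$-relative answer $(\hat{\boldsymbol\mu}^t,\hat f^t)$ for $\boldsymbol\Phi=(\nabla\ell(\boldsymbol\theta^t,\cdot),\ell(\boldsymbol\theta^t,\cdot))$ and $\sigma=1$.
   - If $\hat{\boldsymbol\mu}^t=\mathbf 0$, leave the loop. Otherwise take an ellipsoid step that keeps $\{\boldsymbol\theta:(\boldsymbol\theta-\boldsymbol\theta^t)^\top\hat{\boldsymbol\mu}^t\le0\}$.
3. Return the iterate with the smallest $\hat f^t$.

Here $\nabla\ell$ is any subgradient. The main task is to produce the answers. We outline the method now and specify it in Appendix A.2.

By averaging $\psi(\boldsymbol\xi)\psi'(\boldsymbol\xi')$ over the helpers' pairs, the server estimates

$$K(\psi,\psi'):=\mathbb E\big[\mathcal D_1[\psi]\,\mathcal D_1[\psi']\big], \tag{3}$$

a bilinear form of rank at most $r$. Together with a few averages reported by the target, this confines the mean of any bounded vector statistic to a known ellipsoid with $r$ axes.

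To verify (2), it suffices to express the estimation error as the effect of a small pointwise reweighting of the samples. Reweighted least squares would find this reweighting if the target's second-moment matrices were known. They are known only approximately, and a least squares solution that is accurate on average can be far off at individual points.

Low rank resolves this. After whitening, the unknown linear system has the form $(\mathbf I+\sum_jv'_j\mathbf A_j)\mathbf y=\sum_jv_j\mathbf b_j$. The $r$ matrices $\mathbf A_j$ and the $r$ vectors $\mathbf b_j$ are known, and $\|\mathbf v\|,\|\mathbf v'\|\le1$. All possible solutions satisfy $\mathbf y\mathbf y^\top\preceq\mathbf M$, where

$$\mathbf M=2\sum_{j=1}^r\big(\mathbf b_j\mathbf b_j^\top+\mathbf A_j\mathbf M\mathbf A_j\big). \tag{4}$$

If the $\mathbf A_j$ and $\mathbf b_j$ are small, then $\operatorname{tr}\mathbf M$ is small, regardless of the dimension. The server can then reweight against all possible solutions at once.

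If they are not small, the server finds a region on which its uncertainty is large compared with the region's probability, and sets it aside. Either these regions have little total probability, or they combine into one bounded statistic with large uncertainty. In the second case the target measures this statistic. That can happen only $\tilde{\mathcal O}(r)$ times.

## 4 Convergence Guarantees

We need two assumptions. The second says that the target is represented in the population.

**Assumption 1** (Low rank)**.** *The distributions in the population lie in a linear space of finite signed measures of dimension at most $r$.*

**Assumption 2** (Leverage)**.** *For a known $\Lambda\ge1$, we have $\mathcal D[\psi]^2\le\Lambda K(\psi,\psi)$ for all bounded measurable $\psi$.*

A client drawn from the population satisfies Assumption 2 with $\Lambda=r/\beta$ with probability at least $1-\beta$ (Appendix A.1). A member of a cluster of weight $\pi$ satisfies it with $\Lambda=1/\pi$.

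Throughout, $\varepsilon,\beta\in(0,1/2]$ and $d,R\ge2$. Running time counts real arithmetic operations, eigendecompositions and evaluations of the query or the loss. In each result of this section, the number of target samples is

$$m=\mathcal O\Big(\frac{r^4}{\varepsilon^4}\log^3\frac{r\Lambda}{\varepsilon\beta}\Big), \tag{5}$$

and the target uploads $\mathcal O(r\log(r\Lambda/\varepsilon))$ scalars in total.

**Theorem 1.** *Under Assumptions 1 and 2, an algorithm returns $\varepsilon$-relative answers to any $Q$ adaptively chosen queries in dimension $q$, with probability at least $1-\beta$. It uses (5) target samples. The number of helpers and the running time are polynomial in $Q,q,r,\Lambda,1/\varepsilon$ and $\log(1/\beta)$.*

For optimization, we compare with the best model at precision $1/R$:

$$\mathrm{OPT}_R:=\inf_{\|\boldsymbol\theta^\star\|\le R}\ \sup_{\|\boldsymbol\theta-\boldsymbol\theta^\star\|\le1/R}f^\natural(\boldsymbol\theta).$$

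If $f^\natural$ is finite, then $\mathrm{OPT}_R\to\inf f^\natural$ as $R\to\infty$. The cost depends only on $\log R$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\ell(\cdot,\boldsymbol\xi):\mathbb R^d\to[0,\infty)$ be convex for every $\boldsymbol\xi$. With probability at least $1-\beta$, Algorithm 1 returns $\hat{\boldsymbol\theta}$ such that*

$$\mathcal D\big[g\,\ell(\hat{\boldsymbol\theta},\cdot)\big]\le(1+\varepsilon)\,\mathrm{OPT}_R$$

*for some weight $0\le g\le1$ with $\mathcal D[g]\ge1-\varepsilon$. It uses (5) target samples. The number of helpers and the running time are polynomial in $d,r,\Lambda,1/\varepsilon,\log R$ and $\log(1/\beta)$.*

In particular, $\mathcal D[\min\{\ell(\hat{\boldsymbol\theta},\cdot),B\}]\le(1+\varepsilon)\mathrm{OPT}_R+\varepsilon B$ for every $B>0$. The same helpers can serve any number of targets, and the guarantee holds for each of them.

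**Corollary 3** (Multiclass classification)**.** *Let Assumptions 1 and 2 hold. Suppose there are $\mathbf w_1,\dots,\mathbf w_C\in\mathbb R^d$ with $\sum_c\|\mathbf w_c\|^2\le1$ such that, $\mathcal D$-almost surely, $(\mathbf w_y-\mathbf w_c)^\top\mathbf x\ge\gamma\|\mathbf x\|>0$ for all $c\ne y$, where $\gamma\le1/2$. With probability at least $1-\beta$, we obtain a linear classifier with error at most $\varepsilon$ from (5) target samples. The number of helpers and the running time are polynomial in $d,C,r,\Lambda,1/\varepsilon,\log(1/\gamma)$ and $\log(1/\beta)$.*

Strictly separable data with $b$-bit coordinates always admit $\log(1/\gamma)=\mathrm{poly}(d,C,b)$, so this is not a large-margin assumption. In Example 1, a target whose classes are linearly separable thus needs only $\mathrm{poly}(C/\varepsilon)$ samples, although there are $C!$ conventions. Local training needs $\Omega(d)$. The helpers' own problems need not be separable.

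**Corollary 4** (Mislabeled data)**.** *Let Assumptions 1 and 2 hold, with $y\in\{\pm1\}$. Suppose a unit vector $\boldsymbol\theta^\star$ satisfies, $\mathcal D$-almost surely, $|\mathbf x^\top\boldsymbol\theta^\star|\ge\gamma\|\mathbf x\|>0$ and $\Pr[y\ne\operatorname{sign}(\mathbf x^\top\boldsymbol\theta^\star)\mid\mathbf x]\le\eta$, where $\eta$ is known and $\varepsilon\le1-2\eta$. With the resources and success probability of Corollary 3, we obtain a halfspace with error at most $\eta+\varepsilon$.*

## 5 Lower Bounds

**Proposition 5.** *The following hold under Assumptions 1 and 2, with $\Lambda\le r$.*

1. *With one sample per helper, $r=2$ and $m\le d/2$, every method has expected error at least $1/4$ on some linearly separable problem.*
2. *With $m\le(r-1)/2$, the same is true even if the population is known.*
3. *For $r=2$ and every $m$, every method has expected untrimmed risk at least $1/2$ on some convex problem with $\mathrm{OPT}_R=1/R$.*
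4. *Suppose pseudorandom functions exist, and let $m$ be any polynomial in $r$. Then there is a family of noiseless classification problems, learnable by statistical queries in polynomial time, with the following property. On populations of $r$ equal clusters from this family, every polynomial-time method with two samples per helper has expected error at least $0.45$ for infinitely many $r$.*

The last part shows that Corollary 3 cannot follow from a black-box simulation of statistical query algorithms.

## 6 Conclusions

We proved that a low-rank population suffices for efficient personalization with convex losses. The local sample size depends on the rank, the accuracy and, logarithmically, the leverage and the confidence level. It does not depend on the dimension or on any geometric parameter of the problem.

There are several limitations. The dependence of $m$ on $r$ lies between $r$ and $\tilde{\mathcal O}(r^4)$, and we do not know the right exponent. The polynomial bounding the number of helpers has high degree, so the algorithm establishes tractability and is not meant for direct use. Helpers reveal per-sample gradients, and we make no privacy claim. Finally, Assumption 1 requires exact low rank of the distributions. Low rank of the optimal parameters alone is a different condition, and neither it nor nonconvex losses are covered.

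## A Theoretical Results

### A.1 Notation

Let $\bar{\mathcal D}$ be the population average, so that $\bar{\mathcal D}[\psi]=K(\psi,1)$. Write $\mathcal D_1=\sum_jc_j\mathcal B_j$ in a basis of the space in Assumption 1. Put $\boldsymbol\Gamma=\mathbb E[\mathbf c\mathbf c^\top]$ and $\mathbf k(\psi)=\boldsymbol\Gamma^{1/2}(\mathcal B_j[\psi])_j$, padded with zeros to length $r$. Then $\mathbf k$ is linear, and

$$K(\psi,\psi')=\mathbf k(\psi)^\top\mathbf k(\psi'),\qquad\|\mathbf k(\psi)\|\le\sup|\psi|.$$

Assumption 2 says exactly that $\mathcal D[\psi]=\mathbf k(\psi)^\top\mathbf v^\star$ for some $\mathbf v^\star$ with $\|\mathbf v^\star\|^2\le\Lambda$. For a client from the population, we can almost surely take $\mathbf v^\star=(\boldsymbol\Gamma^{1/2})^{+}\mathbf c$. Then $\mathbb E\|\mathbf v^\star\|^2\le r$, and Markov's inequality justifies $\Lambda=r/\beta$. The algorithm never computes $\mathbf k$ or $\mathbf v^\star$.

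We use the parameters

$$\alpha=\frac\varepsilon5,\qquad\delta=\frac{\alpha}{2\sqrt r},\qquad\omega_0=\frac{\alpha^2}{16r},\qquad\zeta=\frac{\omega_0^2}{2\Lambda},$$

$$\lambda=\frac{\alpha^2}{8\Lambda(q+1)},\qquad\kappa=\frac{\alpha\lambda}2,\qquad S=\frac4\kappa,\qquad\tau=\frac{\delta^2\kappa^3}{1000}.$$

The first row determines the target's sample size and does not involve $q$. Let $J$ be the least positive integer with $2^J>(1+J/\zeta)^r$. Then $J=\mathcal O(r\log(r\Lambda/\varepsilon))$.

Every estimate uses fresh helpers or fresh target samples, so its accuracy holds conditionally on the past. We show below that, if no step fails, the algorithm makes polynomially many steps. We allot failure probability $\beta/2$ to the target's reports and divide $\beta/2$ among the other steps. We then argue on the event that none fails.

### A.2 Convergence Analysis

**(A) Locating the target.** A *report* on a function $\phi$ with $|\phi|\le1$ is its average over $\lceil4J\omega_0^{-2}\log(4J/\beta)\rceil$ fresh target samples. By Hoeffding's inequality, its error is at most $\omega_0/\sqrt{2J}$, except with probability $\beta/(2J)$.

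Given reports $a_j$ on functions $\phi_j$, define

$$\mathbf P=\zeta\mathbf I+\sum_j\mathbf k(\phi_j)\mathbf k(\phi_j)^\top,\qquad\hat{\mathbf v}=\mathbf P^{-1}\sum_ja_j\mathbf k(\phi_j),$$

$$\hat{\mathcal D}[\psi]=\mathbf k(\psi)^\top\hat{\mathbf v},\qquad\omega(\psi)=\omega_0\|\mathbf P^{-1/2}\mathbf k(\psi)\|.$$

We call $\omega(\psi)$ the *width* of $\psi$.

**Lemma 6.** *Suppose reports are requested only for functions of current width at least $\omega_0$. Then fewer than $J$ reports are requested. At all times, $|\mathcal D[\psi]-\hat{\mathcal D}[\psi]|\le\omega(\psi)$ for all bounded $\psi$.*

**Proof.** Each report multiplies $\det\mathbf P$ by $1+\omega(\phi)^2/\omega_0^2\ge2$. After $J$ reports we would have $2^J\zeta^r\le\det\mathbf P\le(\zeta+J)^r$, contrary to the choice of $J$.

The quadratic $\zeta\|\mathbf v\|^2+\sum_j(a_j-\mathbf k(\phi_j)^\top\mathbf v)^2$ equals its nonnegative minimum plus $\|\mathbf P^{1/2}(\mathbf v-\hat{\mathbf v})\|^2$. Its value at $\mathbf v^\star$ is at most $\zeta\Lambda+\omega_0^2/2=\omega_0^2$. The second claim follows by Cauchy–Schwarz. □

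The target therefore uses $\mathcal O(J^2\omega_0^{-2}\log(J/\beta))$ samples, which gives (5).

**Lemma 7** (Factorization)**.** *Let $\boldsymbol\Psi$ take values in the unit ball of a Euclidean space of polynomial dimension. With polynomially many helpers and no new report, the server can compute a center $\hat{\mathbf t}$ and a matrix $\mathbf U$ with $r$ columns such that, for every unit vector $\mathbf a$,*

$$|\mathbf a^\top(\mathcal D[\boldsymbol\Psi]-\hat{\mathbf t})|\le\omega(\mathbf a^\top\boldsymbol\Psi)+\tau,\qquad\big|\omega(\mathbf a^\top\boldsymbol\Psi)-\|\mathbf U^\top\mathbf a\|\big|\le\tau. \tag{6}$$

*Moreover,*

$$\mathcal D[\boldsymbol\Psi]=\hat{\mathbf t}+\mathbf U\mathbf v+\mathbf e\qquad\text{for some }\|\mathbf v\|\le1,\ \|\mathbf e\|\le\tau. \tag{7}$$

**Proof.** Let $\mathbf G=(K(\phi_i,\phi_j))_{ij}$ and $\mathbf g_\psi=(K(\phi_j,\psi))_j$. The Woodbury identity gives

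$$\hat{\mathcal D}[\psi]=\mathbf g_\psi^\top(\mathbf G+\zeta\mathbf I)^{-1}(a_j)_j,\qquad\mathbf k(\psi)^\top\mathbf P^{-1}\mathbf k(\psi')=\frac{K(\psi,\psi')-\mathbf g_\psi^\top(\mathbf G+\zeta\mathbf I)^{-1}\mathbf g_{\psi'}}{\zeta}.$$

Since $\mathbf G\succeq0$, entrywise errors of size $\tau'\le\zeta/(2J)$ in $K$ change these expressions by at most $\mathrm{poly}(J/\zeta)\,\tau'$. The helpers thus provide them to any inverse polynomial accuracy.

Write $\omega(\mathbf a^\top\boldsymbol\Psi)^2=\mathbf a^\top\mathbf W\mathbf a$, where $\mathbf W\succeq0$ has rank at most $r$. Estimate $\hat{\mathcal D}[\boldsymbol\Psi]$ to within $\tau/2$, and call the result $\hat{\mathbf t}$. Estimate $\mathbf W$ by a symmetric matrix to within $\tau^2/8$ in spectral norm. Keep the positive parts of its $r$ largest eigenvalues to obtain $\mathbf U\mathbf U^\top$. By Weyl's inequality, $\|\mathbf U\mathbf U^\top-\mathbf W\|\le\tau^2/4$.

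With Lemma 6, this proves (6) with $\tau/2$ in place of $\tau$. Hence $\mathbf a^\top(\mathcal D[\boldsymbol\Psi]-\hat{\mathbf t})\le\|\mathbf U^\top\mathbf a\|+\tau\|\mathbf a\|$ for all $\mathbf a$. The right side is the support function of the compact convex set of vectors $\mathbf U\mathbf v+\mathbf e$ in (7), which proves (7). □

We call the columns of $\mathbf U$ the *factors*. For symmetric matrices we use the Frobenius inner product.

**(B) Certifying relative accuracy.** Fix a weight $\chi\in[0,1]$ and a unit vector $\mathbf z\in\mathbb R^k$ with $k\le q+1$, both functions of $\boldsymbol\Phi(\boldsymbol\xi)$, such that

$$\bar{\mathcal D}[\chi\mathbf z\mathbf z^\top]\succeq\lambda\mathbf I. \tag{8}$$

A pair of functions $(h,\psi)$ is *discardable* if $h$ is a function of $\boldsymbol\Phi(\boldsymbol\xi)$ and

$$|\psi|\le h\le\chi,\qquad\bar{\mathcal D}[h]\ge\frac\lambda S,\qquad\mathcal D[h]\le\alpha\bar{\mathcal D}[h]+\frac2\delta\,\omega(\psi). \tag{9}$$

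Set $\kappa_0=\kappa$, and $\kappa_t=\kappa^2/32$ for $t\ge1$.

**Algorithm 2** Certification

1. Factorize $\chi\sigma\mathbf z$ into a center $\hat{\mathbf m}$ and factors $\mathbf m_j$. Let $s_0$ be the Euclidean norm.
2. For $t=0,\dots,T-1$, where $T=\lceil4S^2\log S\rceil$:
   - Factorize $\chi\mathbf z\mathbf z^\top/s_t(\mathbf z)$ into a center $\hat{\mathbf H}$ and factors $\mathbf H_j$. If $t=0$, set $\hat p=\operatorname{tr}\hat{\mathbf H}$.
   - *Test 1.* If $\mathbf u^\top\hat{\mathbf H}\mathbf u<\kappa_t$ for a unit $\mathbf u$, return $h=\psi=\chi(\mathbf u^\top\mathbf z)^2/s_t$.
   - *Test 2.* If $|\mathbf u^\top\mathbf H_j\mathbf u|>\delta\,\mathbf u^\top\hat{\mathbf H}\mathbf u$ for some $j$ and a unit $\mathbf u$, return $h=\psi=\chi(\mathbf u^\top\mathbf z)^2/s_t$.
   - *Test 3.* If $\mathbf u^\top\mathbf m_j>\delta(\hat p\,\mathbf u^\top\hat{\mathbf H}\mathbf u)^{1/2}$ for some $j$ and a unit $\mathbf u$, return $h=\chi|\mathbf u^\top\mathbf z|$ and $\psi=\chi\sigma\mathbf u^\top\mathbf z$.
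   - Set $\mathbf A_j=\hat{\mathbf H}^{-1/2}\mathbf H_j\hat{\mathbf H}^{-1/2}$ and $\mathbf b_j=\hat{\mathbf H}^{-1/2}\mathbf m_j/\sqrt{\hat p}$. Solve (4) for $\mathbf M$.
   - With $\tilde{\mathbf z}=\sqrt{\hat p}\,\hat{\mathbf H}^{-1/2}\mathbf z$, set
   $$N_t(\mathbf z)=\|\mathbf z\|+\frac{\|\mathbf M^{1/2}\tilde{\mathbf z}\|}{2\alpha},\qquad s_{t+1}=s_t+\frac{N_t-s_t}{2S^2}.$$
3. Return $\hat{\mathbf m}$.

No test fires precisely when $\hat{\mathbf H}\succeq\kappa_t\mathbf I$, $\|\mathbf A_j\|\le\delta$ and $\|\mathbf b_j\|\le\delta$ for all $j$. The tests therefore reduce to eigenvalue and norm computations.

**Lemma 8.** *Algorithm 2 returns either a discardable pair, or a vector $\hat{\mathbf m}$ with*

$$|\mathbf w^\top(\hat{\mathbf m}-\mathcal D[\chi\sigma\mathbf z])|\le5\alpha\,\mathcal D[\chi|\mathbf w^\top\mathbf z|]\qquad\text{for all }\mathbf w\in\mathbb R^k. \tag{10}$$

**Proof.** Let $p=\mathcal D[\chi]$ and $\mathbf H^t=\mathcal D[\chi\mathbf z\mathbf z^\top/s_t]$.

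*Step 1: invariants.* Consider an iteration in which no test fires. By (7),

$$\hat{\mathbf H}^{-1/2}\mathbf H^t\hat{\mathbf H}^{-1/2}=\mathbf I+\mathbf A+\mathbf E,\qquad\mathbf A=\sum_jv'_j\mathbf A_j,\quad\|\mathbf v'\|\le1. \tag{11}$$

Here $\|\mathbf A\|\le\sqrt r\delta=\alpha/2$ and $\|\mathbf E\|\le\tau/\kappa_1\le\alpha/2$. Thus

$$(1-\alpha)\hat{\mathbf H}\preceq\mathbf H^t\preceq(1+\alpha)\hat{\mathbf H}. \tag{12}$$

At $t=0$, this gives $\mathbf H^0\succeq(\kappa/2)\mathbf I$ and $(1-\alpha)\hat p\le p\le(1+\alpha)\hat p$.

The map $\mathbf Y\mapsto2\sum_j\mathbf A_j\mathbf Y\mathbf A_j$ preserves positive semidefiniteness. It contracts the nuclear norm by a factor $2r\delta^2=\alpha^2/2$. So the linear equation (4) has a unique solution, this solution is positive semidefinite, and

$$\operatorname{tr}\mathbf M\le\frac{\alpha^2/2}{1-\alpha^2/2}\le\alpha^2.$$

We claim that every $s_t$ and $N_t$ constructed is a norm $s$ satisfying

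$$\mathcal D[\chi s]\le2p,\qquad 1\le s\le S\ \text{ on the unit sphere}. \tag{13}$$

This holds for $s_0$. Suppose it holds for $s_t$. By Cauchy–Schwarz and (12),

$$\mathcal D\big[\chi\|\mathbf M^{1/2}\tilde{\mathbf z}\|\big]^2\le\mathcal D[\chi s_t]\;\mathcal D\big[\chi\,\tilde{\mathbf z}^\top\mathbf M\tilde{\mathbf z}/s_t\big]\le2p\cdot\hat p(1+\alpha)\operatorname{tr}\mathbf M\le4\alpha^2p^2.$$

Hence $\mathcal D[\chi N_t]\le2p$. Clearly $N_t\ge1$ on the sphere, and Lemma 10 gives $N_t\le2p/(\kappa/2)\le S$ there. The claim passes to the convex combination $s_{t+1}$.

*Step 2: a test that fires returns a discardable pair.* The first two conditions in (9) follow from (8), (13) and $|\mathbf u^\top\mathbf z|\ge(\mathbf u^\top\mathbf z)^2$. We check the third. In Tests 1 and 2, applying (6) with $\mathbf a=\mathbf u\mathbf u^\top$ gives

$$\mathcal D[h]\le\mathbf u^\top\hat{\mathbf H}\mathbf u+\omega(\psi)+\tau. \tag{14}$$

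If Test 1 fires at $t=0$, then $\mathcal D[h]\le2\kappa+\omega(\psi)$. This suffices, since $2\kappa=\alpha\lambda\le\alpha\bar{\mathcal D}[h]$.

If Test 1 fires at $t\ge1$, then $\mathcal D[h]\ge\mathbf u^\top\mathbf H^0\mathbf u/S\ge\kappa^2/8$, while $\mathbf u^\top\hat{\mathbf H}\mathbf u+\tau\le\kappa^2/16$. So (14) gives $\mathcal D[h]\le2\omega(\psi)$.

If Test 2 fires, then (6) gives $\delta\,\mathbf u^\top\hat{\mathbf H}\mathbf u\le\omega(\psi)+\tau$. So (14) gives $\mathcal D[h]\le2(\omega(\psi)+\tau)/\delta$.

If Test 3 fires, then (12) and the bounds on $\hat p$ are available, because they use only Tests 1 and 2. By Cauchy–Schwarz and (6),

$$\mathcal D[h]\le(2p\,\mathbf u^\top\mathbf H^t\mathbf u)^{1/2}\le2(\hat p\,\mathbf u^\top\hat{\mathbf H}\mathbf u)^{1/2}\le\frac2\delta(\omega(\psi)+\tau).$$

In the last two cases we conclude from $2\tau/\delta\le\kappa^2/2=\alpha\lambda/S\le\alpha\bar{\mathcal D}[h]$.

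*Step 3: $N_t$ dominates the unknown least squares solution.* From now on, suppose that no test ever fires. By (7),

$$\mathcal D[\chi\sigma\mathbf z]-\hat{\mathbf m}=\boldsymbol\Delta+\mathbf e,\qquad\boldsymbol\Delta=\sum_jv_j\mathbf m_j,\quad\|\mathbf v\|\le1,\quad\|\mathbf e\|\le\tau.$$

Fix $t$. Put $\mathbf b=\sum_jv_j\mathbf b_j$, so that $\|\mathbf b\|\le\alpha/2$, and let $\mathbf y=(\mathbf I+\mathbf A)^{-1}\mathbf b$. Then $\mathbf y$ is the limit of the sequence $\mathbf y_0=\mathbf 0$, $\mathbf y_{i+1}=\mathbf b-\mathbf A\mathbf y_i$. If $\mathbf y_i\mathbf y_i^\top\preceq\mathbf M$, then for every $\mathbf x$,

$$(\mathbf x^\top\mathbf y_{i+1})^2\le2\sum_j(\mathbf x^\top\mathbf b_j)^2+2\sum_j(\mathbf x^\top\mathbf A_j\mathbf y_i)^2\le\mathbf x^\top\mathbf M\mathbf x,$$

where the last step uses (4). By induction, $\mathbf y\mathbf y^\top\preceq\mathbf M$.

By (11), $\mathbf z^\top(\mathbf H^t)^{-1}\boldsymbol\Delta=\tilde{\mathbf z}^\top(\mathbf I+\mathbf A+\mathbf E)^{-1}\mathbf b$. For unit $\mathbf z$ we have $\|\tilde{\mathbf z}\|\le\sqrt{2/\kappa_1}$. So this quantity differs from $\tilde{\mathbf z}^\top\mathbf y$ by at most

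$$4\|\mathbf E\|\,\|\mathbf b\|\,\|\tilde{\mathbf z}\|\le3\alpha\tau\kappa_1^{-3/2}\le\alpha.$$

Consequently, for every unit $\mathbf z$,

$$|\mathbf z^\top(\mathbf H^t)^{-1}\boldsymbol\Delta|\le\|\mathbf M^{1/2}\tilde{\mathbf z}\|+\alpha\le2\alpha N_t(\mathbf z). \tag{15}$$

*Step 4: every direction is certified by some iteration.* Fix $\mathbf w\ne\mathbf 0$ and let $Z=\mathcal D[\chi|\mathbf w^\top\mathbf z|]$. Since $\mathbf H^0\succeq(\kappa/2)\mathbf I$, we have $Z\ge\kappa\|\mathbf w\|/2$. Let $\nu$ be the probability measure with density $\chi|\mathbf w^\top\mathbf z|/Z$ with respect to $\mathcal D$. For every $t$, (15) yields

$$|\mathbf w^\top\boldsymbol\Delta|=\bigg|\mathcal D\bigg[\frac{\chi\,(\mathbf w^\top\mathbf z)\,\mathbf z^\top(\mathbf H^t)^{-1}\boldsymbol\Delta}{s_t}\bigg]\bigg|\le2\alpha Z\;\mathbb E_\nu\frac{N_t}{s_t}. \tag{16}$$

Suppose that $\mathbb E_\nu[N_t/s_t]>2$ for all $t<T$. By (13), $|N_t/s_t-1|\le S$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get

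$$\mathbb E_\nu\log\frac{s_{t+1}}{s_t}>\frac1{2S^2}-\frac1{4S^2}=\frac1{4S^2}.$$

Summing over $t$ gives $\mathbb E_\nu\log s_T>\log S$, which contradicts (13). So (16) gives $|\mathbf w^\top\boldsymbol\Delta|\le4\alpha Z$. Finally, $|\mathbf w^\top\mathbf e|\le2\tau Z/\kappa\le\alpha Z$. This proves (10). □

**(C) Proof of Theorem 1.** Given a query, set $\mathbf X=(1,\boldsymbol\Phi)\in\mathbb R^{q+1}$. We keep a remaining weight $\rho$, initially equal to $1$, and remove regions from it.

*Removing a region.* Estimate $\bar{\mathcal D}[\rho]$ to within $\alpha^2/(4\Lambda)$, and stop if the estimate is at most $3\alpha^2/(4\Lambda)$. If we stop, Assumption 2 gives

$$\mathcal D[\rho]^2\le\Lambda K(\rho,\rho)\le\Lambda\bar{\mathcal D}[\rho]\le\alpha^2. \tag{17}$$

Otherwise $\bar{\mathcal D}[\rho]\ge\alpha^2/(2\Lambda)$, and we can sample from the normalization of $\rho\bar{\mathcal D}$ by rejection. Apply Lemma 9 to the law of $\mathbf X$ under this distribution, obtaining $V$ and $\mathbf F$. Set

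$$\chi=\rho\,\mathbf 1\{\mathbf X\in V\},\qquad\mathbf z=\mathbf F\mathbf X/\|\mathbf F\mathbf X\|,$$

with $\mathbf z$ a fixed unit vector when $\mathbf X\notin V$. Then (8) holds, and we run Algorithm 2.

If it returns a pair $(h,\psi)$, we record the pair as *discarded*.

If it returns $\hat{\mathbf m}$, let $\mathbf a^\top$ be the first row of $\mathbf F^{-1}:\mathbb R^k\to V\subseteq\mathbb R^{q+1}$. Since the first coordinate of $\mathbf X$ is $1$, we have $\mathbf a^\top\mathbf z=1/\|\mathbf F\mathbf X\|>0$ whenever $\mathbf X\in V$. Rescale $\mathbf F$ so that $\|\mathbf a\|=1$, which does not change $\mathbf z$. Put $h=\chi\,\mathbf a^\top\mathbf z$. Then $0\le h\le\chi$, $\bar{\mathcal D}[h]\ge\lambda$ and $h\mathbf X=\chi\mathbf F^{-1}\mathbf z$. So (10) implies

$$\big|\mathbf w^\top(\mathbf F^{-1}\hat{\mathbf m}-\mathcal D[h\sigma\mathbf X])\big|\le\varepsilon\,\mathcal D[h|\mathbf w^\top\mathbf X|]\qquad\text{for all }\mathbf w\in\mathbb R^{q+1}. \tag{18}$$

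We record $h$ as *accepted*, with the vector $\mathbf F^{-1}\hat{\mathbf m}$.

In either case, replace $\rho$ by $\rho-h$ and repeat. Each region has $\bar{\mathcal D}[h]\ge\lambda/S$, so there are at most $L=S/\lambda=2\alpha/\kappa^2$ regions. Our parameters satisfy $\tau L\le\alpha\delta/(8\sqrt r)=\omega_0$.

*Answering or requesting a report.* Let $(h_l,\psi_l)$ be the discarded pairs. Since $\sum_l|\psi_l|\le1$, Lemma 7 applies to the vector $(\psi_l)_l$. Let $\mathbf u_l^\top$ be the rows of the resulting matrix $\mathbf U$, and let $W=\sum_l\|\mathbf u_l\|$. We consider two cases.

1. Suppose $W\le\alpha\delta/2$. By (6), $\sum_l\omega(\psi_l)\le W+\tau L\le\alpha\delta$. By (9), $\sum_l\mathcal D[h_l]\le3\alpha$. Let $g$ be the sum of the accepted weights. It is a function of $\boldsymbol\Phi$, the product $g\boldsymbol\Phi$ is bounded, and (17) gives $\mathcal D[g]\ge1-4\alpha$. Sum the accepted vectors and delete the first coordinate. Summing (18) shows that the result is an $\varepsilon$-relative answer.

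2. Suppose $W>\alpha\delta/2$. For uniform $\boldsymbol\epsilon\in\{\pm1\}^r$, the variable $Y=\sum_l|\mathbf u_l^\top\boldsymbol\epsilon|$ is at most $\sqrt rW$. By Khintchine's inequality, its mean is at least $W/\sqrt2$. So $Y\ge W/2$ with probability at least $1/(5\sqrt r)$, and repeated trials find such an $\boldsymbol\epsilon$. Put $c_l=\operatorname{sign}(\mathbf u_l^\top\boldsymbol\epsilon)$ and $\phi=\sum_lc_l\psi_l$. Then $|\phi|\le1$, and (6) gives
$$\omega(\phi)\ge\|\mathbf U^\top\mathbf c\|-\tau L\ge\frac Y{\sqrt r}-\omega_0\ge\frac{\alpha\delta}{4\sqrt r}-\omega_0=\omega_0.$$
Request a report on $\phi$, and restart the current query with $\rho=1$.

By Lemma 6, the second case occurs fewer than $J$ times over all queries together. Algorithm 2 is therefore called at most $(Q+J)L$ times. Each function used is built from earlier ones by polynomially many operations, so it can be evaluated in polynomial time. This proves Theorem 1. □

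**(D) Proof of Theorem 2.** We use the fact that a central-cut ellipsoid step multiplies the volume by at most $e^{-1/(2d+2)}$ (Grötschel et al., 1988).

Fix $\|\boldsymbol\theta^\star\|\le R$. The ball of radius $1/R$ around $\boldsymbol\theta^\star$ lies in the initial ellipsoid. Either some $\hat{\boldsymbol\mu}^t$ is zero, or the final ellipsoid has smaller volume than this ball. In both cases, there are an index $t$ and a point $\boldsymbol\theta'$ in the ball with $(\boldsymbol\theta^t-\boldsymbol\theta')^\top\hat{\boldsymbol\mu}^t\le0$. We may assume that $f^\natural(\boldsymbol\theta')$ is finite.

Write $\ell_t=\ell(\boldsymbol\theta^t,\cdot)$ and $\ell'=\ell(\boldsymbol\theta',\cdot)$, and let $g_t$ be the weight of the $t$-th answer. By convexity, $u:=(\boldsymbol\theta^t-\boldsymbol\theta')^\top\nabla\ell_t\ge\ell_t-\ell'$. Let $e=\varepsilon/5$. The function $u\mapsto u-e|u|$ is increasing, and both losses are nonnegative. So (2) gives

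$$0\ge\mathcal D[g_t(u-e|u|)]\ge(1-e)\,\mathcal D[g_t\ell_t]-(1+e)f^\natural(\boldsymbol\theta').$$

The last coordinate of (2) gives $|\hat f^i-\mathcal D[g_i\ell_i]|\le e\,\mathcal D[g_i\ell_i]$ for every $i$. The returned index $i$ therefore satisfies

$$\mathcal D[g_i\ell_i]\le\frac{1+e}{1-e}\,\mathcal D[g_t\ell_t]\le\Big(\frac{1+e}{1-e}\Big)^2f^\natural(\boldsymbol\theta')\le(1+\varepsilon)f^\natural(\boldsymbol\theta').$$

Bound $f^\natural(\boldsymbol\theta')$ by its supremum over the ball, and take the infimum over $\boldsymbol\theta^\star$. The resource bounds follow from Theorem 1. □

**(E) Proof of Corollary 3.** Use the loss

$$\ell\big((\boldsymbol\theta_c)_c,(\mathbf x,y)\big)=\max_{c\ne y}\Big(1-\frac{(\boldsymbol\theta_y-\boldsymbol\theta_c)^\top\mathbf x}{\|\mathbf x\|}\Big)_+,$$

defined as $0$ when $\mathbf x=\mathbf 0$, and take $R=2/\gamma$. At $(R\mathbf w_c)_c$, all normalized score differences are at least $2$. A perturbation of norm $1/R$ changes them by at most $\sqrt2/R\le1$. Hence $\mathrm{OPT}_R=0$. Every mistake has loss at least $1$, so Theorem 2 forces $g=0$ almost surely on the mistakes. Their probability is therefore at most $\varepsilon$. □

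**(F) Proof of Corollary 4.** Let $e=\varepsilon/4$ and $c=1-2\eta$. We run the ellipsoid method from the ball of radius $2$, using $e$-relative answers. Every $\boldsymbol\theta'$ within distance $\gamma/2$ of $\boldsymbol\theta^\star$ satisfies, almost surely,

$$\mathbb E[y\mid\mathbf x]\;\mathbf x^\top\boldsymbol\theta'\ge c\,|\mathbf x^\top\boldsymbol\theta'|>0.$$

At the current center $\boldsymbol\theta$ we make up to two queries. In both, $\boldsymbol\Phi$ depends only on $\mathbf x$, and hence so does $g$.

First, query $\boldsymbol\Phi=\mathbf 1\{\mathbf x^\top\boldsymbol\theta=0\}\mathbf x$ with $\sigma=y$. By (2), $\hat{\boldsymbol\mu}^\top\boldsymbol\theta=0$ and $\hat{\boldsymbol\mu}^\top\boldsymbol\theta'\ge(c-e)\,\mathcal D[g|\boldsymbol\Phi^\top\boldsymbol\theta'|]\ge0$. If $\hat{\boldsymbol\mu}\ne\mathbf 0$, it defines a central cut that keeps every $\boldsymbol\theta'$, and we move to the next center. If $\hat{\boldsymbol\mu}=\mathbf 0$, then $g$ vanishes almost surely on $\{\mathbf x^\top\boldsymbol\theta=0\}$, so this set has probability at most $e$.

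In that case, query $\boldsymbol\Phi=\mathbf x/|\mathbf x^\top\boldsymbol\theta|$, set to $\mathbf 0$ when $\mathbf x^\top\boldsymbol\theta=0$, with

$$\sigma=\tfrac12\big(y-(c-2e)\operatorname{sign}(\mathbf x^\top\boldsymbol\theta)\big).$$

Then $\mathbb E[\sigma\boldsymbol\Phi^\top\boldsymbol\theta'\mid\mathbf x]\ge e|\boldsymbol\Phi^\top\boldsymbol\theta'|$, so $\hat{\boldsymbol\mu}^\top\boldsymbol\theta'\ge0$ by (2). If $\hat{\boldsymbol\mu}^\top\boldsymbol\theta<0$, we again have a valid cut. Otherwise we return $\boldsymbol\theta$, and (2) gives

$$\mathcal D\Big[g\,\mathbf 1\{\mathbf x^\top\boldsymbol\theta\ne0\}\big(y\operatorname{sign}(\mathbf x^\top\boldsymbol\theta)-c+4e\big)\Big]\ge0.$$

So the mistakes off the hyperplane have $g$-weighted probability at most $(1-c+4e)/2=\eta+2e$. The hyperplane and the weight $1-g$ add at most $e$ each. The total error is at most $\eta+\varepsilon$. Since all cuts keep a ball of radius $\gamma/2$, the method returns within $\mathcal O(d^2\log(4/\gamma))$ steps. □

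**(G) Proof of Proposition 5.** For $\mathbf s\in\{\pm1\}^d$, let $\mathcal D_{\mathbf s}$ draw a uniform basis vector $\mathbf x=\mathbf e_j$ with label $s_j$. This distribution is linearly separable. In parts 1 and 2, the target is $\mathcal D_{\mathbf s}$ for a uniform $\mathbf s$.

*Part 1.* Let the population be uniform on $\{\mathcal D_{\mathbf s},\mathcal D_{-\mathbf s}\}$. A single helper sample is independent of $\mathbf s$. The target sees at most half of the coordinates, and errs with probability $1/2$ on each of the others.

*Part 2.* Take $d=r-1$, and let the population be uniform on all $\mathcal D_{\mathbf s}$. The measure $\mathcal D_{\mathbf s}$ is linear in $(1,\mathbf s)$, so the rank and the leverage are both $r$. The helpers carry no information about the target's $\mathbf s$, and the same count applies.

*Part 3.* Take two equally likely clusters, in which $\xi=+1$ or $\xi=-1$, respectively, with probability $1/(2m)$. Otherwise $\xi=0$. For $\ell(\boldsymbol\theta,\xi)=2m|\xi|\,|\theta_1-\xi|$, the two risks are $|\theta_1\mp1|$, so $\mathrm{OPT}_R=1/R$. With probability at least $1/2$, the target sees only zeros. Its conditional expected risk is then at least $1$.

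*Part 4.* Let $r$ be a power of two and $N=r/2$. Let $\mathcal R\subset\{\pm1\}^N$ be the first-order Reed–Muller code. It has $r$ words, and the coordinates of a random word are pairwise independent and uniform. Identify the coset $[\mathbf s]=\mathbf s\mathcal R$ with a key of $N-\log_2r$ bits for a pseudorandom function $F$.

A sample from problem $\mathbf s$ has features $(j,u,\mathbf t)$ and label $F_{[\mathbf s]}(\mathbf t)$. Here $j\in[N]$ and $\mathbf t\in\{0,1\}^N$ are uniform and independent, and $u$ is a sign with conditional mean $s_j/(50m)$. With $N$ statistical queries of tolerance $1/(100mN)$, one recovers $\mathbf s$ and hence the labeling function.

Now choose the target's $\mathbf s$ uniformly, and let the population be uniform on its coset. By pairwise independence, the joint law of a helper's two values of $(j,u)$ does not depend on $\mathbf s$. The values of $(j,u)$ in the target's samples and in one test sample are jointly within total variation distance $0.02$ of uniform. Up to this error, the whole experiment can be simulated from random examples of $F_{[\mathbf s]}$. By pseudorandomness, the test error is at least $0.48-o(1)$. □

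### A.3 Auxiliary Lemmas

We use the following result of Diakonikolas et al. (2021; 2023).

*Given a multiset of $N$ nonzero points in $\mathbb R^{q+1}$, a randomized algorithm using polynomially many arithmetic operations finds, with high probability, a subspace $V$ of dimension $k\ge1$ and a linear bijection $\mathbf F:V\to\mathbb R^k$ with two properties. The subspace contains at least $Nk/(q+1)$ of the points. Over those points, the average of $\mathbf z\mathbf z^\top$, with $\mathbf z=\mathbf F\mathbf X/\|\mathbf F\mathbf X\|$, is at least $\mathbf I/(2k)$.*

**Lemma 9.** *From $\mathrm{poly}(q,\log(1/\beta'))$ samples of a nonzero random vector $\mathbf X\in\mathbb R^{q+1}$, we can compute $V$ and $\mathbf F$ in polynomial time such that, with probability at least $1-\beta'$,*

$$\mathbb E\big[\mathbf 1\{\mathbf X\in V\}\,\mathbf z\mathbf z^\top\big]\succeq\frac{\mathbf I}{4(q+1)}.$$

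**Proof.** Apply the cited result to the sample. Its output can be checked, so repetition makes its failure probability at most $\beta'/2$. The empirical version of the matrix above is then at least $\mathbf I/(2(q+1))$.

Each set $\{\mathbf X\in V:(\mathbf u^\top\mathbf F\mathbf X)^2\ge a\|\mathbf F\mathbf X\|^2\}$ is defined by two quadratic inequalities. As $V,\mathbf F,\mathbf u,a$ vary, these sets form a class of VC dimension $\mathcal O(q^2)$. With probability at least $1-\beta'/2$, their empirical and true probabilities therefore differ by at most $1/(4(q+1))$, uniformly. Integrating over $a\in[0,1]$ for each unit $\mathbf u$ proves the claim. □

**Lemma 10.** *Let $s$ be a norm, let $\mathbf z$ be a random unit vector, and suppose $\chi\ge0$ and $\mathcal D[\chi\mathbf z\mathbf z^\top]\succeq c\,\mathbf I$ with $c>0$. Then $\max_{\|\mathbf u\|=1}s(\mathbf u)\le\mathcal D[\chi s(\mathbf z)]/c$.*

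**Proof.** Let the maximum $s_{\max}$ be attained at $\mathbf u$, and let $\mathbf a$ be a subgradient of $s$ there. Then $\mathbf a^\top\mathbf u=s_{\max}$, and $|\mathbf a^\top\mathbf x|\le s(\mathbf x)\le s_{\max}\|\mathbf x\|$ for all $\mathbf x$. This forces $\mathbf a=s_{\max}\mathbf u$. Hence $s(\mathbf z)\ge s_{\max}|\mathbf u^\top\mathbf z|\ge s_{\max}(\mathbf u^\top\mathbf z)^2$. Multiply by $\chi$ and take expectations. □
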